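# How Long Does an Online Learner Remember a Nonlinearly Parametrized Decision Region?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online scheme of Blackmore, Williamson and Mareels learns a decision region using a fixed stepsize $\mu$ and a boundary sensitivity $\varepsilon$. We start it at the correct answer, supply independent, correctly labelled samples, and ask for the time $\tau$ at which it forgets. For linear parametrizations $\ln\tau$ has order $1/(\mu\varepsilon+\mu^2/\ln(1/\mu))$. When a certain curvature of the parametrization is positive, the order drops to $\mu^{-1}\ln^2(\mu+\varepsilon)$. Under a transversality condition we find the exact constant, which depends neither on the sample density nor on how small an error counts as forgetting. Smoothed intersections of half spaces obey the second law. So do circles of known radius, whereas circles whose radius must also be learned obey the first.

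**Keywords:** Online learning; nonlinear classifier; perceptron; exit time; large deviations.

**AMS Subject Classification:** 68T05, 60F10

## 1 Introduction

A learning algorithm with a fixed stepsize keeps moving after it has found the answer. Blackmore, Williamson and Mareels [3] study such an algorithm, a smoothed perceptron rule for regions $\{x:f(a,x)>0\}$. They seek conditions on a deterministic input sequence under which the estimate stays near the true parameter for ever. Yet in one of their simulations with random inputs, the estimate jumps between basins of attraction although no label is wrong. How long does the algorithm keep what it has learned, and how does the answer depend on the parametrization?

Transition times in online learning were investigated by Heskes, Slijpen and Kappen [6] and by Orr and Leen [12]. The rigorous theory derives from Freidlin and Wentzell [5] and Kushner [8]. More recently, Azizian, Iutzeler, Malick and Mertikopoulos [1, 2] have obtained sharp results for nonconvex stochastic gradient descent. For a fixed smooth loss with nondegenerate noise, the transition times have the form $\exp((E+o(1))/\mu)$. Mori et al. [10] use a diffusion approximation to treat noise that scales with the loss.

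These results do not cover the regime of [3], in which both $\mu$ and $\varepsilon$ are small. As $\varepsilon\to0$ the noise at the true parameter disappears, because significant updates become rare while keeping their size. We show that the barrier $E$ then diverges, and we find the laws that replace it.

- Curved parametrizations satisfy $\ln\tau\asymp\mu^{-1}\ln^2(\mu+\varepsilon)$, with an exact constant in the regular case (theorem 5.2).
- Flat parametrizations, which include the linear ones, remember far longer. We determine the order of $\ln\tau$ for these too (theorem 5.3).
- Curvature can be detected at three points of the decision boundary. The main example of [3] is curved (theorem 7.1).

Sections 2 and 3 fix the notation and the problem, and section 4 defines the curvature. Section 5 states the main results, whose proofs are in the appendix. Section 6 examines their assumptions, section 7 treats intersections of half spaces, and section 8 lists what remains open.

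## 2 Notation and Known Results

Norms are Euclidean and $S$ is the unit sphere of $\mathbb R^m$. We write $\nabla f$ for the gradient of $f(a,x)$ in $a$. Gradients of functions on $S$ are tangential. The letters $c,C$ denote positive constants, independent of $\mu$ and $\varepsilon$, which may change from line to line. The relation $\asymp$ means equality up to such constants. A superscript $+$ denotes the value after an update, and $\Delta$ denotes the increment.

Consider a Markov chain $(a_k)$ driven by independent samples. A *plan* prescribes successive events for the coming samples, each chosen in the light of the past. The *cost* of an event is minus the logarithm of its conditional probability. We use two standard estimates.

**Lemma 2.1** *Let $\tau$ be the exit time from a set $U$.*

1. *Suppose $V\ge0$, $V(a_0)\le V_1$, $\mathbb EV(a^+)\le V(a)+V_1$ on $U$, and $V\ge V_2$ at all possible exit points. Then $\mathbb P(\tau\le k)\le(k+1)V_1/V_2$.*
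2. *Suppose that from every point of $U$ there is a plan, all runs of which exit within $k$ samples at total cost at most $J$. Then $\mathbb E\tau\le ke^J$.*

**Proof** Part 1 is optional stopping. In part 2, backward induction gives $\mathbb P(\tau\le k)\ge e^{-J}$ from every starting point, and the attempt can be repeated. ∎

## 3 The Algorithm and the Forgetting Time

Let $m,n\ge2$. The samples are independent, with a common density bounded above and away from zero on a compact set $X\subset\mathbb R^n$. Translate the true parameter to $0\in\mathbb R^m$, and let $f$ be $C^3$ near $\{0\}\times X$. Put $f^*=f(0,\cdot)$. The label of $x$ is $y=\operatorname{sgn}f^*(x)$. Let $\Gamma=\{x\in X:f^*(x)=0\}$, and let $\Gamma^\circ$ be the part of $\Gamma$ interior to $X$. Define
$$v(x)=\nabla f(0,x),\qquad H(x)=\nabla^2f(0,x),\qquad h(u,x)=u^\top H(x)u .$$
We assume throughout:

*A1.* $\nabla_xf^*\ne0$ on $\Gamma$.

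*A2.* The vectors $v(x)$, $x\in\Gamma^\circ$, span $\mathbb R^m$.

Assumption *A2* is persistence of excitation on the boundary. From *A1*, for $0<s\le\frac12$,
$$\mathbb P(|f^*|\le s)\le Cs,\qquad \mathbb E\min(1,s/|f^*|)\le Cs\ln(1/s).\tag1$$

**Algorithm 3.1** ([3]) *On receiving $(x,y)$, set*
$$z=yf(a,x),\qquad \gamma=1-\tfrac2\pi\arctan(z/\varepsilon),\qquad a^+=a+\mu\gamma y\nabla f(a,x).$$

The weight satisfies $0<\gamma<2$ and $\gamma z\le\varepsilon$. Moreover
$$\gamma\ge\tfrac12\ \ (z\le\varepsilon),\qquad \gamma z\ge\tfrac\varepsilon2\ \ (z\ge\varepsilon),\qquad \gamma\ge\max\big(1,2-\tfrac{\varepsilon}{|z|}\big)\ \ (z<0).\tag2$$
Write $a=ru$ with $u\in S$. Expanding $f(0,x)$ about $a$ gives
$$y\,a\cdot\nabla f(a,x)=z-|f^*(x)|+\tfrac12r^2yh(u,x)+O(r^3).\tag3$$
For linear $f$, this is the identity behind the perceptron convergence argument [11].

**Lemma 3.2** *For small $r>0$ there are sets $I_-(a),I_+(a)\subset X$, each of probability at least $cr$, such that $z\le-cr$ on $I_-$ and $z\ge\max(cr,2|f^*|)$ on $I_+$.*

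**Proof** Choose $m$ points of $\Gamma^\circ$ at which the vectors $v$ form a basis. For each $u$, on a fixed neighbourhood of one of them, $u\cdot v$ has constant sign and modulus at least $4c$. Where also $|f^*|\le cr$, the value $f(a,x)$ has that sign and modulus at least $2cr$. By *A1*, each label occurs there with probability of order $r$. ∎

A misclassified point has $|f^*|\le Cr$, so the classification error is of order $r$. This motivates the following definition.

**Definition 3.3** *For a fixed small $R>0$, the* forgetting time *is $\tau=\min\{k:|a_k|\ge R\}$.*

Put
$$\eta=\mu+\varepsilon,\qquad\Lambda=\ln(1/\eta).$$
We assume $|a_0|\le\sqrt\eta$, which includes starting at the true parameter. Limits are taken as $\mu,\varepsilon\to0$ in any manner subject to $\varepsilon\ge e^{-1/\mu}$. Some lower limit on $\varepsilon$ is necessary, because the true parameter is absorbing when $\varepsilon=0$.

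## 4 The Curvature of a Parametrization

By (3), a misclassified sample moves the estimate inwards unless it lies very near both the true and the estimated boundary. We therefore study the points where the two boundaries cross.

**Definition 4.1** *A* crossing *is a pair $(u,x)\in S\times\Gamma$ with $u\cdot v(x)=0$. The set of crossings is denoted $Z$. A crossing is* transversal *if $x\in\Gamma^\circ$ and the vectors $\nabla_xf^*$ and $\nabla_x(u\cdot v)$ are independent at $x$. A direction $u$ is* rich *if the vectors $v(x)$ at its transversal crossings span $u^\perp$. The parametrization is* regular *if all crossings are transversal and all directions are rich.*

For rich $u$, let $\mathcal K(u)\subset u^\perp\times\mathbb R$ be the convex hull of the points $\pm(v(x),h(u,x))$, taken over the transversal crossings $(u,x)$.

**Definition 4.2** *A* path *is a piecewise $C^1$ curve $\zeta:[0,T]\to S$ of rich directions, together with a piecewise continuous function $\ell$, such that $(\dot\zeta,\ell)\in\mathcal K(\zeta)$. A closed path is a* cycle*, and its* gain *is $T^{-1}\int_0^T\ell\,dt$. Define*
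$$\overline\kappa=\inf_{\phi\in C^\infty(S)}\ \max_{(u,x)\in Z}\big|h(u,x)+\nabla\phi(u)\cdot v(x)\big|.$$
*Given a rich direction $u_0$, let $\underline\kappa$ be the supremum of the gains of cycles through $u_0$. The parametrization is* curved *if $u_0$ can be chosen so that $\underline\kappa>0$.*

Integrating $\ell+\nabla\phi\cdot\dot\zeta$ round a cycle shows that $0\le\underline\kappa\le\overline\kappa<\infty$.

**Remark 4.1.** Let $u_0$ be rich. Choose transversal crossings $x_1,\dots,x_{m-1}$ for which the vectors $v_i=v(x_i)$ form a basis of $u_0^\perp$. By the implicit function theorem, each continues to a transversal crossing $x_i(u)$ for nearby $u$, moving along a fixed curve in $\Gamma^\circ$. Thus richness is an open condition. Define a $C^1$ tangent field $\alpha$ near $u_0$ by
$$\alpha(u)\cdot v(x_i(u))=h(u,x_i(u)),\qquad i=1,\dots,m-1.\tag4$$
Every sufficiently slow curve near $u_0$ is then a path, with $\ell=\alpha\cdot\dot\zeta$. ∎

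**Definition 4.3** *The parametrization is* flat *if, for $a$ near $0$ and all $x\in X$,*
$$\nabla G(a)\cdot\nabla f(a,x)=\chi(a)\big(f(a,x)-f^*(x)\big),\tag5$$
*where $\chi$ is positive and continuous, and $G$ is $C^2$ with a nondegenerate minimum $G(0)=0$.*

If $f$ is affine in $a$, take $G=r^2/2$. In general $G$ plays the part of the Bregman potential for reparametrized linear models; compare [9].

## 5 Analysis of the Forgetting Time

### 5.1 Curved Parametrizations

**Theorem 5.1** *Let $\nu=2$ if the parametrization is regular, and $\nu=1$ otherwise. For every small $R$ and every $\lambda>\overline\kappa$,*
$$\mathbb P\Big(\ln\tau\ge\frac{\nu\Lambda^2}{8\lambda\mu}\Big)\to1 .$$

**Proof** See appendix. ∎

An escape route of the same order of cost gives the main result.

**Theorem 5.2** *Suppose the parametrization is curved. There is $R_0>0$ such that for every fixed $R\le R_0$, with probability tending to one,*
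$$\frac1{8\overline\kappa}-o(1)\ \le\ \frac{\mu\ln\tau}{\ln^2(\mu+\varepsilon)}\ \le\ \frac1{4\underline\kappa}+o(1).$$
*If the parametrization is also regular, then $\underline\kappa=\overline\kappa=:\kappa$ and*
$$\frac{\mu\ln\tau}{\ln^2(\mu+\varepsilon)}\longrightarrow\frac1{4\kappa}\qquad\text{in probability.}$$
*The same bounds and limit hold with $\mathbb E\tau$ in place of $\tau$.*

**Proof** See appendix. ∎

**Remark 5.1.** The constant has a simple informal explanation. At distance $r$, mistakes have probability of order $r$. Those which push outwards lie within $r^2$ of both boundaries, and have probability of order $r^3$. It therefore costs $2\ln(1/r)$ to require that the next mistake push outwards. Such mistakes can raise $\ln r$ by $\kappa\mu$ each, on average, and below $r=\sqrt\eta$ other effects take over. The total cost is
$$\frac1{\kappa\mu}\int_{\sqrt\eta}^R2\ln(1/r)\,\frac{dr}r\sim\frac{\Lambda^2}{4\kappa\mu}.$$
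Almost all of it is paid at vanishing distances, which is why $R$ disappears. ∎

### 5.2 Flat Parametrizations

**Theorem 5.3** *Suppose the parametrization is flat and has a rich direction. For every sufficiently small fixed $R$, with probability tending to one,*
$$\ln\tau\asymp\frac1{\mu\varepsilon+\mu^2/\ln(1/\mu)}.$$
*The same holds for $\ln\mathbb E\tau$.*

**Proof** See appendix. ∎

When $\varepsilon=\mu$, for instance, the two laws give $\mu^{-1}\ln^2\mu$ and $\mu^{-2}$.

## 6 Assumptions of the Theory

### 6.1 Regularity

The next lemma adapts the duality for Mañé's critical value [4].

**Lemma 6.1** *For a regular parametrization, $\underline\kappa=\overline\kappa$ for every choice of $u_0$.*

**Proof** Let $\phi(u)$ be the infimum of $\int(\underline\kappa-\ell)\,dt$ over paths from $u_0$ to $u$. This integral is nonnegative on cycles through $u_0$. By remark 4.1 and compactness, any two directions $u,u'$ are joined by a path of duration $O(|u-u'|)$. Hence $\phi$ is finite and Lipschitz.

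Let $(u,x)\in Z$, with $\phi$ differentiable at $u$, and continue $x$ to a branch of crossings $x(\cdot)$. The integral curves of $\pm v(x(\cdot))$, with $\ell=\pm h$, are paths. Differentiating $\phi$ along them gives $|h+\nabla\phi\cdot v|\le\underline\kappa$.

Now average $\phi(Ou)$ over rotations $O$, with a smooth density concentrated near the identity. For each $(u,x)\in Z$ there is a crossing $(Ou,x')$ with $x'$ close to $x$, uniformly on the compact set $Z$. The averaged function is therefore smooth and satisfies the same inequality on all of $Z$, up to an arbitrarily small error. ∎

### 6.2 A Test for Curvature

For three points $x_1,x_2,x_3$, write $v_i=v(x_i)$ and $H_i=H(x_i)$. When the denominators are nonzero, put
$$\Xi=\sum_{(i,j)=(1,2),(2,3),(3,1)}\frac{H_iv_j-H_jv_i}{v_i\cdot v_j}.$$

**Lemma 6.2** *In the setting of remark 4.1, suppose $m\ge4$ and $u_0\cdot\Xi\ne0$. Then the parametrization is curved.*

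**Proof** The derivative of $x_i(u)$ at $u_0$ in a tangent direction $\xi$ is a fixed vector times $\xi\cdot v_i$. Differentiating (4) therefore gives
$$\alpha'[\xi]\cdot v_i=2u_0^\top H_i\xi-q_i\,\xi\cdot v_i$$
for certain numbers $q_i$. Regarding $\alpha$ as a 1-form, we obtain
$$d\alpha(v_j,v_i)=2u_0\cdot(H_iv_j-H_jv_i)-(q_i-q_j)\,v_i\cdot v_j .$$
Divide by $v_i\cdot v_j$ and sum cyclically. The $q_i$ cancel, leaving $2u_0\cdot\Xi$, so $d\alpha\ne0$ at $u_0$. By Stokes' theorem, some small oriented loop through $u_0$ has $\oint\alpha>0$. Traversed slowly, it is a cycle of positive gain. ∎

### 6.3 Templates and Circles

Let $f(a,x)=F(x-a)$ with $F$ even. Suppose $\Gamma$ bounds a convex body interior to $X$, and $\nabla^2F$ is negative definite on the tangent spaces of $\Gamma$. A crossing is then a unit vector $u$ tangent to $\Gamma$ at $x$. It is transversal because $u^\top\nabla^2F\,u\ne0$. Every direction is rich because the Gauss map is onto. The crossings at $x$ and $-x$ have equal $h$ and opposite $v$, so $\phi=0$ is optimal and
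$$\kappa=\max_Z|u^\top\nabla^2F(x)\,u|.$$

In particular, circles of known radius, $f=\rho^2-|x-a|^2$, have $\kappa=2$. Thus $\ln\tau\sim\Lambda^2/(8\mu)$.

Now let the radius be learned too, as in [3], so that $a=(b,s)$ and $f=\rho^2+s-|x-b|^2$. Then (5) holds with
$$G=\tfrac12e^{2s}|b|^2+\int_0^ste^{2t}\,dt,\qquad\chi=e^{2s}.$$
Every direction $(b,0)$ is rich, so theorem 5.3 applies. Giving the learner the true radius makes it forget the centre much sooner.

## 7 Example—Intersections of Half Spaces

The principal example of [3] is the case $N=2$ of
$$f(a,x)=1-\sum_{k=1}^Ne^{-p(a^k\cdot x+1)},\qquad a=(a^1,\dots,a^N),\quad p>0 .\tag6$$
Here $m=Nn$. In this section the true parameter is written $(b^1,\dots,b^N)$.

**Theorem 7.1** *Let $2\le N\le n$, let the $b^k$ be linearly independent, and suppose $\Gamma^\circ$ is nonempty. Then (6) satisfies* A1 *and* A2 *and is curved. Hence, for small $R$, $\ln\tau\asymp\mu^{-1}\ln^2(\mu+\varepsilon)$ with probability tending to one.*

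**Proof** Put $t^k(x)=e^{-p(b^k\cdot x+1)}$. The whole boundary $\hat\Gamma\subset\mathbb R^n$ is a connected analytic manifold. Its coordinates are $t$, in the open probability simplex, and the component of $x$ orthogonal to the $b^k$. We have $\nabla_xf^*=p\sum t^kb^k\neq0$ and $v=p\,t\otimes x$. The matrix $H$ is block diagonal, with blocks $-p^2t^kxx^\top$.

Suppose $\sum_kt^ku^k\cdot x$ vanishes on $\Gamma^\circ$, and hence on $\hat\Gamma$. Varying the orthogonal component shows that $u^k=\sum_lU_{kl}b^l$ for some matrix $U$. Then
$$\sum_l(p+\ln t^l)\sum_kU_{kl}t^k=0.$$
Near an interior point of the face $t^l=0$, all terms but the $l$th are smooth. An affine function times $\ln t^l$ is $C^1$ there only if it is zero. Thus $U=0$, proving *A2*.

For three points $x_i\in\hat\Gamma$, with indices taken modulo 3, let $t_i=t(x_i)$. Let $\pi_{ij}$ be the probability vector proportional to $(t_i^kt_j^k)_k$. Direct calculation gives
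$$\frac{H_iv_j-H_jv_i}{v_i\cdot v_j}=-p\,\pi_{ij}\otimes(x_i-x_j),$$
and so
$$\Xi=-p\sum_id_i\otimes x_i,\qquad d_i=\pi_{i,i+1}-\pi_{i-1,i}.$$
This is analytic on $\hat\Gamma^3$, and the entries of each $d_i$ sum to zero. We claim that on a nonempty open set of triples, $\Xi\notin\operatorname{span}(v_1,v_2,v_3)$. Membership of the span means that, for some scalars $\lambda_i$,
$$\sum_i(d_i-\lambda_it_i)\otimes x_i=0.\tag7$$

If $n\ge3$, take independent $x_i$ with $t_2\ne t_3$. Then (7) gives $d_1=\lambda_1t_1$. Summing entries gives $\lambda_1=0$, so $\pi_{12}=\pi_{13}$. This forces $t_2=t_3$, a contradiction.

If $n=N=2$, put $c_i=\det(x_{i+1},x_{i-1})$ and suppose these are nonzero. The only relation among the $x_i$ is $\sum c_ix_i=0$, so (7) gives $d_i-\lambda_it_i=c_iw$ for some vector $w$. Summing entries shows that $\lambda_i/c_i$ is independent of $i$. Let $s_i$ and $e_i$ be the first entries of $t_i$ and $d_i$. Then $e_i/c_i$ is an affine function of $s_i$, whence
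$$\sum_i(s_{i+1}-s_{i-1})\,e_i/c_i=0.\tag8$$
Fix generic $x_1,x_2$ and let $s_3\to1$. Then $x_3=L\xi+O(1)$ with $\xi\perp b^1$ and $L\to\infty$, while $e_3$ is exponentially small in $L$. Since $\det(x_i,\xi)$ is a fixed nonzero multiple of $p+\ln s_i$, the left side of (8), multiplied by $L$, tends to a nonzero multiple of
$$\frac{1-s_2}{p+\ln s_2}-\frac{1-s_1}{p+\ln s_1}.$$
This is generically nonzero, which proves the claim.

Finally, consider these analytic quantities on $\hat\Gamma^{m-1}$:

- $\det(v_1,\dots,v_{m-1},\Xi)$;
- the products $v_i\cdot v_j$;
- for each $i$, the differential along $\hat\Gamma$ of $x\mapsto\det(v_1,\dots,v_{m-1},v(x))$ at $x=x_i$.

None vanishes identically. For the first, use the claim and *A2*. For the second, take $x_i=x_j$. For the third, *A2* implies that $v$ is somewhere independent of one of its tangential derivatives, and further values of $v$ complete this pair to a basis. All are therefore nonzero at some point of $(\Gamma^\circ)^{m-1}$. A unit vector $u_0$ orthogonal to $v_1,\dots,v_{m-1}$ then satisfies the hypotheses of lemma 6.2. ∎

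## 8 Conclusions

With correct labels, the time for which a decision region is remembered depends on second derivatives of the parametrization at the points where boundaries cross. Three questions are left open.

- Regularity forces $m\le n$. Without it we have determined only the order of $\ln\tau$. How do tangential crossings affect the constant?
- What happens for parametrizations that are neither curved nor flat?
- Can a modified update, using no knowledge of the target, give intersections of half spaces the memory of a flat parametrization?

## Appendix

Throughout, $\delta\in(0,\frac14)$ is fixed and $L=\ln(1/r)$. All auxiliary constants are chosen before $\mu$ and $\varepsilon$ tend to zero.

**Proof of theorem 5.1** Fix $\lambda>\overline\kappa$ and $0<\beta<\nu/\lambda$. Choose a smooth $\phi$ such that $h_\phi:=h+\nabla\phi\cdot v$ satisfies $\max_Z|h_\phi|<\lambda$, and let $B=\max_{S\times X}|h_\phi|$. Define
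$$W=\ln r+\tfrac r2\phi(u),\qquad V=\exp\Big(-\frac{\beta W^2}{2\mu}\Big),\qquad V(0)=0 .$$
We show that $\mathbb EV^+\le V$ when $\eta^{1/2-\delta}\le r<r_0$, for a small constant $r_0\le R$.

Put $D=(z-|f^*|)/r^2=y(f(a,x)-f^*(x))/r^2$. The Hessian of $W$ is $O(r^{-2})$, so (3) gives
$$\Delta W=\mu\gamma\Big[(1+O(r))D+\tfrac y2h_\phi+O(r+\mu/r^2)\Big].\tag{A.1}$$
Also $V^+/V\le e^\xi$, where $\xi=\beta|W|\Delta W/\mu$. Note that $\eta/r^2\le\eta^{2\delta}$. We divide the samples into three sets.

*(i) $z\le r^2$ and $D<-B-1$.* Here $\xi\le0$. This set contains $I_-$, on which $D\le-c/r$ and $e^\xi\le\frac12$. Its contribution to $\mathbb E(e^\xi-1)$ is at most $-cr$.

*(ii) $z\le r^2$ and $D\ge-B-1$.* Here $D\le1$, so $|f^*|\le Cr^2$ and $|u\cdot v|\le Cr$. By (1) the set has probability $O(r^2)$. In the regular case its probability is $O(r^3)$, because $f^*$ and $u\cdot v$ can be used as two local coordinates, uniformly near the compact set $Z$.

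For small $r_0$ the pair $(u,x)$ is close to $Z$, so $|h_\phi|$ is bounded by a constant smaller than $\lambda$. Since $\gamma D\le\varepsilon/r^2$ and $\gamma<2$, (A.1) gives $\Delta W\le\lambda\mu$. The contribution is at most $Cr^{1+\nu-\beta\lambda}$.

*(iii) $z>r^2$.* Here $\gamma\le\varepsilon/z$, $r^2D\le\min(z,Cr)$ and $|f^*|\le z+Cr$. Hence
$$\xi\le CL\,\frac{\varepsilon}{r^2}\min(1,r/|f^*|).$$
The right side is at most 1, so by (1) the contribution is at most $Cr\,\eta^{2\delta}\Lambda^2$.

Since $\beta\lambda<\nu$, contribution (i) dominates when $r_0$ and $\eta$ are small, as required.

If $r<\eta^{1/2-\delta}$, then $r^+\le2\eta^{1/2-\delta}$. Lemma 2.1(1) therefore applies to the ball of radius $r_0$, with
$$V_1=\exp\Big(-\frac\beta{2\mu}\big((\tfrac12-\delta)\Lambda-1\big)^2\Big),\qquad V_2=e^{-C/\mu}.$$
As $\lambda>\overline\kappa$, $\beta<\nu/\lambda$ and $\delta$ were arbitrary, the theorem follows. ∎

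The upper bounds use three lemmas. The first supplies samples near a crossing. Write $\theta=\mu\gamma/r$.

**Lemma A.1** *Let $(\bar u,\bar x)$ be a transversal crossing and let $\omega>0$ be small. There is $c_0\in(0,\omega]$ with the following property. Suppose $0<r\le c_0$, $|u-\bar u|\le c_0$, $|z_0|\le c_0r$, $0<s\le c_0r$ and $y=\pm1$. Then the event*
$$|x-\bar x|\le\omega,\qquad0<yf^*(x)<s,\qquad z_0-s<yf(a,x)<z_0$$
*has probability at least $c_0s^2/r$. On this event, if $\theta$ is small,*
$$\Delta u=\theta\big(yv(\bar x)+O(\omega+\theta)\big).\tag{A.2}$$

**Proof** As $(r,u)\to(0,\bar u)$, the map $x\mapsto\big(f^*,(f(a,\cdot)-f^*)/r\big)$ converges in $C^1$ to $(f^*,\bar u\cdot v)$, which vanishes and has rank two at $\bar x$. Complete it by $n-2$ fixed coordinates and apply the inverse function theorem. The last two conditions define a parallelogram of area $s^2/r$ near the origin, which gives the probability. Equation (A.2) follows by normalizing $a^+/r=u+\theta y\nabla f$, since $\bar u\cdot v(\bar x)=0$. ∎

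The second lemma brings the estimate to a prescribed direction at negligible cost.

**Lemma A.2** *Let $u_0$ be rich and let $R$ be small. For each $\omega_0>0$ there is a plan, from any point of the ball $r<R$, which uses $O(1/\mu)$ samples, costs $O(\Lambda/\mu)$, and ends with $r\asymp\eta^{1/2+\delta}$ and $|u-u_0|\le\omega_0$.*

**Proof** Take $x_i,v_i$ as in remark 4.1. There is $\sigma>0$ such that every $w\perp u_0$ admits an index $i$ and a sign $y$ with
$$y\,w\cdot v_i\le-\sigma|w|.\tag{A.3}$$

*Stage 1.* While $r\ge C_0\eta$, with $C_0$ large, prescribe $I_-$. By (3), each step reduces $r$ by at least $c\mu$. There are $O(1/\mu)$ steps, each of cost $O(\Lambda)$.

*Stage 2.* Write $a=\rho u_0+w$ with $w\perp u_0$. For any large constant $K$, we reach $\rho\ge K\eta$ while keeping $|w|\le C_1\eta$, where $C_1$ does not depend on $K$.

Call a move $(\bar x,y)$, with $\bar x\in\Gamma^\circ$, *available* if $yf(a,\bar x)\le\varepsilon/2$. Samples of label $y$ within $c\varepsilon$ of $\bar x$ then have $\gamma\ge\frac12$, and change $a$ by $\mu\gamma y(v(\bar x)+o(1))$. Their probability is at least $c\varepsilon^n$.

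For small $b>0$, transversality gives points $x_i^\pm\in\Gamma^\circ$ with $u_0\cdot v(x_i^\pm)=\pm b$ and $v(x_i^\pm)=v_i+O(b)$. Choose $(i,y)$ by (A.3), and make the move $(x_i^y,y)$ if it is available. It gives
$$\Delta\rho\ge\mu b/3,\qquad\Delta|w|^2\le\mu\gamma(-\sigma|w|+C\mu).$$

Fix a small $\omega\le\frac14$, and take $b$ small enough that, for $r\le2K\eta$,
$$yf(a,x_i^y)\le-\sigma|w|+\omega\eta.$$
If the move is unavailable, then $\sigma|w|<\omega\eta$ and $\varepsilon<2\omega\eta$, so $\mu\ge\eta/2$. In that case make a move $(x_1,\pm1)$, at least one of which is available. It changes $\rho$ by $o(\mu)$. For small $\omega$ it leaves
$$C\eta\ge|w^+|\ge\mu|v_1|/3-\omega\eta/\sigma\ge\omega\eta/\sigma,$$
so the next move of the first kind is available.

The stage therefore ends after $O(\eta/\mu)$ moves, with the stated bound on $w$. Its cost is $O\big((1+\varepsilon/\mu)\ln(1/\varepsilon)\big)=O(1/\mu)$, because $\varepsilon\ge e^{-1/\mu}$.

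*Stage 3.* Now let $w=u-(u\cdot u_0)u_0$, and choose $(i,y)$ by (A.3). Prescribe the event of lemma A.1 at $(u_0,x_i)$, with small fixed $\omega$, $z_0=\varepsilon$ and $s=\eta^2$. For large $K$ the lemma applies, and each step costs $O(\Lambda)$. By (A.2),
$$\Delta|w|^2\le\theta(-\sigma|w|+C\theta).$$
Since $\theta=O(1/K)$, the bound $|u-u_0|=O(1/K)$ persists. While $r\le\eta^{1/2+\delta}$, (2) and (3) give
$$\Delta r^2\ge2\mu\gamma(\varepsilon-2\eta^2-Cr^2)+c\mu^2\ge c\mu\eta .$$
Thus $O(1/\mu)$ steps suffice. ∎

The third lemma makes the direction follow a cycle, by the method of aiming at a moving guide [7].

**Lemma A.3** *Suppose a cycle through $u_0$ has gain greater than $\lambda>0$, and let $\omega_1>0$. There are $r_1,\omega_0>0$ and a plan, divided into rounds, with the following properties. It can start whenever $c\eta^{1/2+\delta}\le r\le r_1$ and $|u-u_0|\le\omega_0$, and it can continue while $r\le r_1$.*

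1. *There is a quantity $Y=2/r+O(1)$ such that every round gives $\Delta\ln Y\le-\lambda\mu/2$ and costs at most $3L+C$.*
2. *If $r\ge\eta^{1/2-\delta}$, the round gives $\Delta\ln Y\le-(1-o(1))\lambda\mu$ and costs at most $2L+\ln L+C$.*
3. *A round uses $O(1/r)$ samples. The rounds are grouped into laps. During a lap $r$ at most doubles, and at its end $|u-u_0|\le\omega_1$.*

**Proof** *Choice of constants.* Slow the cycle slightly, bringing it to rest at its corners. We may then assume that $\zeta$ is periodic and $C^1$ with $\zeta(0)=u_0$, that $\ell$ is continuous, and that $(\dot\zeta,\ell)\in(1-\vartheta)\mathcal K(\zeta)$ for some $\vartheta>0$. The gain $\bar\ell$ still exceeds $\lambda$.

Let $B=\max_{S\times X}|h|$. For $q\in\mathbb R^m$, let $q'$ be its component orthogonal to $\zeta(t)$. Let $\mathsf H(t,q)$ be the supremum of $|h+q\cdot v|$ over the transversal crossings of $\zeta(t)$. Richness and compactness give $\mathsf H\ge(\sigma|q'|-B)_+$ for some $\sigma>0$. Also $\ell+q\cdot\dot\zeta\le(1-\vartheta)\mathsf H$. Therefore
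$$\mathsf H\ge\ell+q\cdot\dot\zeta+\Pi,\qquad\Pi:=\vartheta(\sigma|q'|-B)_+ .$$
Choose $Q$ so that $\Pi\ge2B+1$ when $|q'|\ge Q/4$, and then choose a small $\omega$.

By compactness there is a finite list of transversal crossings $(\bar u,\bar x)$ and signs $y$ with the following property. For every $t$ and every $|q|\le Q$, some entry satisfies $|\zeta(t)-\bar u|<c_0/2$ and
$$y(\bar h+q\cdot\bar v)>\ell+q\cdot\dot\zeta+\Pi-\omega.\tag{A.4}$$
Here $\bar h=h(\bar u,\bar x)$, $\bar v=v(\bar x)$, and $c_0$ is the constant of lemma A.1 for that entry. Choose $M$ so that $Q/M$ is smaller than $1$, than $\omega_1/2$, and than every $c_0/4$. Put $\omega_0=Q/M$, and finally choose $r_1$ small.

*Rounds of one sample.* Keep a clock $t$, initially zero. Put
$$q=M(\zeta(t)-u),\qquad e=\tfrac M2|\zeta(t)-u|^2.$$
While $|q|\le Q$ we have $|q'|\ge|q|/2$. Select an entry satisfying (A.4), prescribe the event of lemma A.1 with $s=-z_0=\omega r^2$, and advance the clock by $\theta$. Call such a sample *active*. It has probability at least $cr^3$, and satisfies $\gamma\ge1$ and $|z|+|f^*|\le3\omega r^2$.

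As long as $r\ge c\eta^{1/2+\delta}$ we have $\theta=o(1)$. By (A.2) and (A.4),
$$\Delta e=-\theta q\cdot(y\bar v-\dot\zeta)+O(\omega\theta)\le\theta(y\bar h-\ell-\Pi+C\omega),\tag{A.5}$$
where $C$ is independent of $\omega$ and $M$. Since $|\bar h|,|\ell|\le B$, this is negative when $|q|\ge Q/2$. As $\Delta q=o(1)$, the bound $|q|\le Q$ persists.

Next, $(r^+)^2\ge r^2+2\mu\gamma y\,a\cdot\nabla f$, so (3) gives
$$\Delta(2/r)\le-\theta(y\bar h-C\omega).\tag{A.6}$$
Set
$$Y=\frac2r+e+\int_0^t(\ell-\bar\ell).$$
The last two terms are bounded. Adding (A.5) and (A.6), we find $\Delta Y\le-\theta(\bar\ell-C\omega)$. For small $\omega$ and $r_1$, this yields
$$\Delta\ln Y\le\Delta Y/Y\le-\lambda\mu\gamma/2.\tag{A.7}$$
In particular $r$ stays above a constant multiple of its initial value. We use these rounds when $r<\eta^{1/2-\delta}$.

*Rounds with waiting.* Let $r\ge\eta^{1/2-\delta}$ at the start of the round. Call a string of $j\ge0$ samples *quiet* if
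$$\sum_{i=1}^j\frac{C_2r}{|f^*(x_i)|}<1,$$
where $C_2$ is a large constant. By (1) and Markov's inequality, this has probability at least $\frac12$ for every $j\le c/(rL)$.

Along a quiet string, by induction, $|a|\le2r$ and $z\ge|f^*|/2$, so $\gamma\le2\varepsilon/|f^*|$. The total displacement is therefore $O(\mu\varepsilon/r)=o(\mu r)$. It changes $e$ and $2/r$ by $o(\mu/r)$, which is absorbed in (A.5) and (A.6).

Prescribe a quiet string of any length $j\le c/(rL)$, followed by an active sample. These events are disjoint for different $j$, because an active sample cannot belong to a quiet string. Their union has probability at least $cr^2/L$. By (2), the active sample has $\gamma\ge2-o(1)$. With (A.7), this proves properties 1 and 2.

*Laps.* A lap is one period of the clock, so it ends with $|u-u_0|\le Q/M+o(1)$. By (3), each round has $|\Delta\ln r|\le C\theta(r+\theta)$. The change in $\ln r$ during a lap is therefore $O(r_1)+o(1)$, which proves property 3. ∎

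**Proof of theorem 5.2** The lower bounds follow from theorem 5.1 and lemma 6.1.

For the upper bound, fix once and for all a cycle through $u_0$ with positive gain, and apply lemma A.3. Call the result the reference plan. Let $R_0$ be its radius $r_1$, reduced if necessary so that lemma A.2 applies.

Now let $R\le R_0$ and $0<\lambda<\underline\kappa$. Apply lemma A.3 to a cycle of gain greater than $\lambda$. Take $\omega_1$ to be the starting tolerance of the reference plan, and reduce the new radius $r_1$ below $R$. From any point of the ball, proceed as follows.

1. Follow lemma A.2.
2. Follow the new plan until a lap ends with $r\ge r_1/2$.
3. Follow the reference plan until $r\ge R$.

The first part costs $O(\Lambda/\mu)$. The third has $O(1/\mu)$ rounds of bounded cost.

In the second part, the rounds with $r<\eta^{1/2-\delta}$ have $\ln Y$ in an interval of length $2\delta\Lambda+O(1)$. Each lowers $\ln Y$ by at least $\lambda\mu/2$ and costs at most $3\Lambda$. Together they cost at most $(12\delta+o(1))\Lambda^2/(\lambda\mu)$.

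The remaining rounds have $0\le\ln Y\le\Lambda/2$. Each lowers $\ln Y$ by at least $(1-o(1))\lambda\mu$ and costs at most $2\ln Y+\ln\Lambda+C$. Together they cost at most
$$\frac{1+o(1)}{\lambda\mu}\int_0^{\Lambda/2}2s\,ds=(1+o(1))\frac{\Lambda^2}{4\lambda\mu}.$$

The number of samples is polynomial in $1/\mu$. Apply lemma 2.1(2), and let $\delta\to0$ and $\lambda\to\underline\kappa$. This bounds $\ln\mathbb E\tau$, and Markov's inequality bounds $\ln\tau$. ∎

**Proof of theorem 5.3** Put $\eta'=\varepsilon+\mu/\ln(1/\mu)$. Near the origin $G\asymp r^2$, and (5) gives
$$\Delta G-\mu\gamma\chi(a)(z-|f^*|)\asymp\mu^2\gamma^2|\nabla f|^2.\tag{A.8}$$

*Lower bound.* Let $V=\exp(c_1G/(\mu\eta'))$ with $c_1$ small, and let $g=\min_{R\le r\le2R}G$. By (A.8),
$$\Delta G/\mu\le C\varepsilon+\gamma(C\mu-c|f^*|).$$
Thus $V^+/V\le e^{Cc_1}$, except on a set of probability $O(\mu)$ where $V^+/V\le C\mu^{-Cc_1}$. Where $G\ge g/2$, the set $I_-$ has probability at least some $c_R>0$, and $V^+/V=o(1)$ on it. For small $c_1$ we therefore have, in this region,
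$$\mathbb EV^+/V\le e^{Cc_1}(1-c_R)+o(1)<1.$$
Elsewhere $G^+\le2g/3$. Lemma 2.1(1) gives
$$\mathbb P(\tau\le k)\le(k+1)\exp\big(-c_1g/(3\mu\eta')\big).$$

*Upper bound.* Perform stages 1 and 2 of lemma A.2, at cost $O(\Lambda/\mu)=O(1/(\mu\eta'))$. In both continuations below $G$ increases, so $r\ge cK\eta$ persists.

If $\varepsilon\le\mu/\ln(1/\mu)$, continue stage 3 until $r\ge R$. This is permitted for small $R$, and (A.8) gives $\Delta G\ge c\mu^2$ at each step. The cost is $O(\mu^{-2}\ln(1/\mu))$.

Otherwise, prescribe $I_+$ at every step. For large $K$ we have $z\ge\varepsilon$, so (2) and (A.8) give $\Delta G\ge c\mu\varepsilon$. Exit occurs within $j_0\asymp1/(\mu\varepsilon)$ steps. The first step costs $O(\Lambda)$. After $j\ge1$ steps, $r^2\ge cj/j_0$, so the next costs at most $C+\frac12\ln(j_0/j)$. These costs sum to $O(j_0)$.

In both cases the total cost is $O(1/(\mu\eta'))$. Lemma 2.1(2) and Markov's inequality complete the proof. ∎
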